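# How to find a stable basis in interval linear programming, and how to do without one

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tests of basis stability in interval linear programming (ILP) take the basis as an input. We ask how hard it is to find that basis, and whether it is needed. We consider problems with $m$ equations, non-negative variables and independent interval coefficients.

Deciding whether a stable basis exists is $\Sigma_2^p$-complete and, under the exponential time hypothesis, not fixed-parameter tractable in $m$. Nevertheless, if a stable basis is promised to exist, the optimal value bounds can be computed in polynomial time without finding it. So can the set of all optimal solutions, once the radii are multiplied by any rational $\delta\in(0,1)$.

Both facts follow from a weaker property, the existence of a stable set of columns. We test this property by at most $2^{m+1}$ linear programs plus polynomial work, with no candidate supplied. It holds for all $\delta<1$ if and only if an optimal solution can be chosen as a differentiable function of the coefficients inside their intervals.

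**Keywords:** *Linear programming, interval analysis, basis stability, degeneracy, computational complexity.*

## 1 Introduction

When the coefficients of a linear program are known only to lie in intervals, one wants to know which optimal values and optimal solutions can occur. Even the largest optimal value is NP-hard to compute [4]. The classical tractable case is that of a *stable* basis, one that is optimal for every choice of the coefficients [1].

Stability of a given basis was studied by Rohn [20] and Koníčková [15], and Hladík [11] decides it in time $2^m$ times a polynomial. As sources of the basis, he suggests an interval simplex method or the linear program with the midpoint data. If that program has a single optimal basis, there is nothing to search for. A degenerate program, however, may have exponentially many, and degeneracy is common: every Netlib problem tested in [13] had a degenerate or non-unique optimum.

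We show that the search is hard, and that it can be avoided by replacing the basis with an arbitrary *stable set* of columns. In the table, $L$ is the input length and ETH is the exponential time hypothesis [14].

| | stable basis | stable set |
|---|---|---|
| deciding existence | $\Sigma_2^p$-complete | co-NP-complete |
| time in terms of $m$ | no $h(m)L^{o(m)}$ under ETH | $2^m\,poly(L)$ |
| deciding existence for sufficiently narrow intervals | NP-hard | polynomial |

The reason for the difference is that the midpoint data always reveal a stable set when there is one (Theorem 3). That set yields the optimal value bounds just as a stable basis does. For strictly narrower intervals we also obtain the whole optimal solution set, without the uniqueness assumption used in [11] (Theorem 5). Finally, inside the intervals, stable sets describe exactly the problems that have a smoothly varying optimal solution (Theorem 6).

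Replacing bases by supports is an established idea in sensitivity analysis. Support set invariancy under changes of the costs and the right-hand side is treated in [6, 8]; see also [9] for tolerances and [7] for optimal partitions under matrix changes. For a *given* set $J$, our two conditions are instances of strong solvability [10, 19], and the second is checked in [12] by $2^{|J|}$ linear systems. Our contribution is to determine the set, to reduce this exponent to $m$, and to prove the consequences and lower bounds above.

We write $A_J$ for the columns of $A$ indexed by $J$, $\operatorname{supp}x$ for the set of indices of non-zero entries of $x$, $e_i$ for the $i$th unit vector and $e$ for the vector of ones. The diagonal matrix with diagonal $v$ is $\operatorname{diag}(v)$. Data are rational in all statements on complexity.

## 2 Interval linear programming

An interval matrix with center $A^c$ and radius $A^\Delta\ge0$ is the set
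$$\boldsymbol A=[\underline A,\overline A]=\{A;\ |A-A^c|\le A^\Delta\},$$
and likewise for vectors. An ILP problem is the family
$$\min c^Tx\ \text{ subject to }\ Ax=b,\ x\ge0,\tag{1}$$
where $A\in\boldsymbol A$ is $m$-by-$n$, $b\in\boldsymbol b$ and $c\in\boldsymbol c$. A triple $\omega=(A,b,c)$ is a *scenario*, and $f(\omega)$ is its optimal value. The infimum and supremum of $f$ over all scenarios are $\underline f$ and $\overline f$. The *midpoint scenario* is $\omega^c=(A^c,b^c,c^c)$.

A coefficient is *uncertain* if its radius is positive, and *exact* otherwise. A scenario is *interior* if every uncertain coefficient lies strictly between its bounds. We use the same terms for interval linear systems. For $\delta\in(0,1]$, the problem $\mathrm{ILP}_\delta$ arises by multiplying all radii by $\delta$.

We need two known results.

**Theorem 1** (Oettli and Prager, 1964 [16]). *A vector $x$ satisfies $Ax=b$ for some $A\in\boldsymbol A$ and $b\in\boldsymbol b$ if and only if $|A^cx-b^c|\le A^\Delta|x|+b^\Delta$.*

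**Theorem 2** (Rohn, 1981 [19]). *The system $Ax=b$, $x\ge0$ is solvable for all $A\in\boldsymbol A$ and $b\in\boldsymbol b$ if and only if*
$$(A^c-\operatorname{diag}(p)A^\Delta)x=b^c+\operatorname{diag}(p)b^\Delta,\quad x\ge0$$
*is solvable for every $p\in\{\pm1\}^m$.*

Deciding the property in Theorem 2 is co-NP-hard [4, Chapter 2].

## 3 Basis stability

**Definition 1.** A set $B$ of $m$ column indices is a *stable basis* if, in every scenario, $A_B$ is non-singular, $A_B^{-1}b\ge0$ and $c^T-c_B^TA_B^{-1}A\ge0^T$.

These are the regularity, feasibility and optimality conditions of [11]. We drop the first and keep the other two.

**Definition 2.** Let $J\subseteq\{1,\dots,n\}$ have complement $N$. It is a *stable set* if both systems
$$A_Jx_J=b,\quad x_J\ge0,\tag{$F_J$}$$
$$A_J^Ty=c_J,\quad A_N^Ty+s=c_N,\quad s\ge0\tag{$O_J$}$$
are solvable in every scenario.

Every stable basis is a stable set. Solvability of $(F_J)$ passes to supersets of $J$, and that of $(O_J)$ passes to subsets. If $J$ is stable, then by complementary slackness a feasible point of a scenario is optimal whenever its support lies in $J$.

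By Theorem 1, the points supported in $J$ that are feasible for some scenario of $\mathrm{ILP}_\delta$ form the convex polyhedron
$$X_\delta(J):=\{x\ge0;\ \operatorname{supp}x\subseteq J,\ |A^cx-b^c|\le\delta(A^\Delta x+b^\Delta)\}.$$
For a known stable basis $B$, the bounds $\underline f$ and $\overline f$ are obtained by optimizing over $X_1(B)$. If, moreover, every scenario has a unique optimum, then $X_1(B)$ is the set of all optimal solutions [1, 11].

For a scenario $\omega$ that has an optimal solution, let $J(\omega)$ be the union of the supports of its optimal solutions. It is computable by $n+1$ linear programs. By convexity, some optimal solution has support exactly $J(\omega)$.

## 4 Our method

### 4.1 Reduction

Both $(F_J)$ and $(O_J)$ have the form
$$Mz=r,\quad z_P\ge0,\qquad M\in\boldsymbol M,\ r\in\boldsymbol r,\tag{2}$$
where the variables outside $P$ are free. A *multiplier* of a scenario $(M^\circ,r^\circ)$ is a vector $v$ with
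$$(v^TM^\circ)_j\ge0\ \ (j\in P),\qquad (v^TM^\circ)_j=0\ \ (j\notin P),\qquad v^Tr^\circ=0.$$
With it we associate the set
$$K(v):=\{j;\ (v^TM^\circ)_j>0\ \text{ or }\ (|v|^TM^\Delta)_j>0\}.$$

In facial reduction [2], a multiplier removes variables from the system it belongs to. The next lemma shows that a multiplier of one interior scenario removes variables from all scenarios.

**Lemma 1.** *Suppose that every scenario of (2) is solvable, and let $v$ be a multiplier of an interior scenario $(M^\circ,r^\circ)$. Then $|v|^Tr^\Delta=0$, and every scenario has a solution with $z_{K(v)}=0$. The same holds with "every interior scenario" in both the assumption and the conclusion.*

*Proof.* If $|v|^Tr^\Delta>0$, a small change of $r^\circ$ gives an interior $r$ with $v^Tr<0$, and $(M^\circ,r)$ is unsolvable. Hence $|v|^Tr^\Delta=0$, and $v^Tr=0$ for all $r\in\boldsymbol r$.

Put $K:=K(v)$ and suppose that a scenario $(M,r)$ has no solution with $z_K=0$. By the Farkas lemma there is $w$ with
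$$w^Tr<0,\qquad (w^TM)_j\ge0\ \ (j\in P\setminus K),\qquad (w^TM)_j=0\ \ (j\notin P\cup K).$$
Let $v':=v+\varepsilon w$ with $\varepsilon>0$ small. We build $M'\in\boldsymbol M$ column by column.

1. If $j\notin K$, take the column of $M$. It is exact in the rows $\operatorname{supp}v$, so $(v^TM)_j=(v^TM^\circ)_j=0$. Thus $(v'^TM')_j=\varepsilon(w^TM)_j$.
2. If $(v^TM^\circ)_j>0$, take the column of $M^\circ$. Here $j\in P$ and $(v'^TM')_j>0$.
3. Otherwise $(v'^TM^\circ)_j=O(\varepsilon)$, and some entry $(i,j)$ with $v_i\ne0$ is uncertain. Take the column of $M^\circ$ and subtract $(v'^TM^\circ)_j/v'_i$ from that entry. The entry stays strictly inside its interval, and $(v'^TM')_j=0$.

So $v'^TM'$ is non-negative on $P$ and zero elsewhere, while $v'^Tr=\varepsilon w^Tr<0$. Hence $(M',r)$ is unsolvable, a contradiction. If $(M,r)$ is interior, then so is $(M',r)$, which proves the last sentence. $\square$

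An equation is *exact* if all its coefficients, including the right-hand side, are exact. A scenario $(M,r)$ is *reduced* if it has a solution with $z_P>0$ and every $v$ with $v^TM=0^T$ is supported on exact equations. This is Robinson's regularity condition [18], adapted to the presence of exact equations.

**Lemma 2.**

*(a) A solvable scenario that is not reduced has a multiplier $v$ with $K(v)\neq\emptyset$ or $|v|^Tr^\Delta>0$. In polynomial time one can find such a multiplier or confirm that the scenario is reduced.*

*(b) All scenarios sufficiently close to a reduced one are solvable.*

*(c) If all interior scenarios are reduced, then their solutions can be chosen as a real-analytic function of the uncertain coefficients.*

*Proof.* (a) If no solution has $z_P>0$, then by convexity some $z_j$, $j\in P$, vanishes in all solutions. An optimal dual solution to the problem of maximizing $z_j$ is a multiplier with $(v^TM)_j\ge1$. Otherwise some $v$ with $v^TM=0^T$ is non-zero on an equation that is not exact. Solvability gives $v^Tr=0$, so $v$ is as required. Both cases are detected by linear programming and linear algebra.

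(b) The exact equations are consistent. Delete redundant ones until their left-hand sides are linearly independent; this changes the solution set of no scenario. The matrix of a reduced scenario now has full row rank. If $z^\circ$ is a solution of it with $z^\circ_P>0$, then $z^\circ+M^T(MM^T)^{-1}(r-Mz^\circ)$ solves every nearby scenario $(M,r)$.

(c) After the same deletion, $M$ has full row rank in every interior scenario. Choose the minimizer of $\frac12\|z\|_2^2-\sum_{j\in P}\log z_j$ subject to $Mz=r$. It exists and is unique, as the objective is strictly convex with compact sublevel sets. The Hessian is positive definite and $M$ has full row rank, so the Lagrange equations have a non-singular Jacobian. The analytic implicit function theorem applies. $\square$

We record what the lemmas say about our two systems.

**Corollary 1.** *Every stable set contains a stable set $J'$ such that all interior scenarios of $(F_{J'})$ are reduced. In particular, every interior scenario has an optimal solution with support exactly $J'$.*

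*Proof.* Take an inclusion-minimal subset $J'$ for which $(F_{J'})$ is always solvable. It is stable. An interior scenario that is not reduced would contradict Lemma 1 or minimality, by Lemma 2(a). $\square$

**Corollary 2.** *Let $(O_J)$ be solvable in every scenario. Let $(A^\circ,b^\circ,c^\circ)$ be an interior scenario, and suppose that*
$$A^\circ d=0,\qquad (c^\circ)^Td=0,\qquad d_j\ge0\ \ (j\notin J).$$
*Put $R:=\operatorname{supp}(A^\Delta|d|)$. Then $c^\Delta$ vanishes on $\operatorname{supp}d$, and in every scenario $(O_{J\cup\operatorname{supp}d})$ has a solution with $y_R=0$.*

*Proof.* The equations of $(O_J)$ are indexed by the columns of $A$, and $d$ is a multiplier. The set $K(d)$ consists of the variables $y_i$ with $i\in R$ and the slack variables $s_j$ with $d_j>0$. Apply Lemma 1. $\square$

### 4.2 Candidate

Of the $2^n$ sets of columns, only one needs to be tested.

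**Theorem 3.** *If $J$ is a stable set and $\omega$ is an interior scenario, then $J(\omega)$ and $J\cup J(\omega)$ are stable. In particular, a stable set exists if and only if $\omega^c$ has an optimal solution and $J(\omega^c)$ is stable.*

*Proof.* Take $J'\subseteq J$ from Corollary 1, and let $x'$ be optimal for $\omega$ with support $J'$. Then $J'\subseteq J(\omega)$, so both sets satisfy the feasibility condition.

Let $x$ be optimal for $\omega$ with support $J(\omega)$. The vector $d:=x-x'$ satisfies the assumptions of Corollary 2, and $J\cup\operatorname{supp}d=J\cup J(\omega)$. So this union satisfies the optimality condition, and hence so does its subset $J(\omega)$. $\square$

### 4.3 Feasibility and optimality

Assume that $\omega^c$ has an optimal solution, and let $J:=J(\omega^c)$. Theorem 2 checks $(F_J)$ by $2^m$ linear programs. A direct orthant decomposition for $(O_J)$ takes $2^{|J|}$ of them, and $|J|$ may be as large as $n$. We show that at most $m$ signs matter.

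Let $J_1$ be the union of the supports of all $d$ with $A^cd=0$ and $\operatorname{supp}d\subseteq J$, and put $J_0:=J\setminus J_1$. The columns of $A^c_{J_0}$ are linearly independent, so $|J_0|\le m$. Let $R$ be the set of rows that have an uncertain entry in some column from $J_1$.

**Theorem 4.** *For $J=J(\omega^c)$, the system $(O_J)$ is solvable in every scenario if and only if $c^\Delta_{J_1}=0$ and the linear system*
$$\begin{aligned}|(A^cd)_i|&\le(A^\Delta\operatorname{diag}(q)d)_i&&(i\notin R),\\ (c^c-\operatorname{diag}(q)c^\Delta)^Td&\le-1,\\ q_jd_j&\ge0&&(j\notin J_1)\end{aligned}\tag{3}$$
*is unsolvable for each $q\in\{\pm1\}^n$ with $q_j=1$ outside $J_0$.*

*Proof.* Choose $d^\circ$ with $A^cd^\circ=0$ and support exactly $J_1$; a generic linear combination of the vectors defining $J_1$ will do. If $x$ is optimal for $\omega^c$ with support $J$, then $x\pm\varepsilon d^\circ$ are feasible for small $\varepsilon$, whence $(c^c)^Td^\circ=0$. By Corollary 2, $(O_J)$ is always solvable if and only if $c^\Delta_{J_1}=0$ and it always has a solution with $y_R=0$.

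By the Farkas lemma, a scenario has no such solution if and only if some $d$ satisfies $(Ad)_i=0$ for $i\notin R$, $d_N\ge0$ and $c^Td\le-1$. By Theorem 1, this happens in some scenario if and only if
$$|(A^cd)_i|\le(A^\Delta|d|)_i\ \ (i\notin R),\qquad (c^c)^Td-(c^\Delta)^T|d|\le-1,\qquad d_N\ge0$$
is solvable. When $c^\Delta_{J_1}=0$, every term $|d_j|$ with $j\in J_1$ has coefficient zero here. Fixing the signs on $J_0$ gives (3). $\square$

### 4.4 Optimal values and solutions

The next theorem needs only the existence of a stable set. It therefore applies whenever a stable basis exists, even if none is known. All its formulae are computable in polynomial time.

**Theorem 5.** *Suppose that ILP has a stable set, and put $J:=J(\omega^c)$.*

*(a) Every scenario has an optimal solution in $X_1(J)$, every point of $X_1(J)$ is optimal for some scenario, and*
$$\underline f=\min_{x\in X_1(J)}\underline c^Tx,\qquad \overline f=\max_{x\in X_1(J)}\overline c^Tx.\tag{4}$$

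*(b) Let $0<\delta<1$, and let $J_\delta$ be the union of the supports of the optimal solutions of*
$$\min\,(c^c-\delta c^\Delta)^Tx\ \text{ subject to }\ x\in X_\delta(\{1,\dots,n\}).\tag{5}$$
*Then the set of all optimal solutions of all scenarios of $\mathrm{ILP}_\delta$ is the convex polyhedron $X_\delta(J_\delta)$.*

*Proof.* (a) The set $J$ is stable by Theorem 3. This gives the first two claims, and shows that the optimal values are exactly the numbers $c^Tx$ with $c\in\boldsymbol c$ and $x\in X_1(J)$. As $x\ge0$, the extreme values use $\underline c$ and $\overline c$.

To see that they are attained, let $d$ be a recession direction of $X_1(J)$. Then $Ad=0$ for some $A\in\boldsymbol A$, and $(O_J)$ gives $c^Td=y^TAd=0$ for every $c\in\boldsymbol c$.

(b) Let $U$ be the union of the sets $J(\omega)$ over the scenarios of $\mathrm{ILP}_\delta$. These scenarios are interior for ILP, so $U$ is stable by repeated use of Theorem 3. Hence the optimal solution set is $X_\delta(U)$, and we have to prove $U=J_\delta$.

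The objective of (5) is bounded below by $\underline f$, so (5) has an optimal solution. Each such solution is feasible for some scenario $\omega^*=(A^*,b^*,c^*)$ of $\mathrm{ILP}_\delta$ with $c^*=c^c-\delta c^\Delta$. It is optimal for $\omega^*$, since (5) minimizes over a larger set. Thus $J_\delta\subseteq U$, and $f(\omega^*)$ is the optimal value of (5). Fix one such $\omega^*$.

Conversely, let $\omega$ be any scenario of $\mathrm{ILP}_\delta$. Take $J'$ from Corollary 1, and let $x$ and $x'$ be optimal for $\omega$ with supports $J(\omega)$ and $J'$. Put $d:=x-x'$ and $R:=\operatorname{supp}(A^\Delta|d|)$. Corollary 2, applied to $J'$, gives a solution $y$ of $(O_{J(\omega)})$ in the scenario $\omega^*$ with $y_R=0$. Since $\omega^*$ has an optimal solution supported in $J'\subseteq J(\omega)$, we have $y^Tb^*=f(\omega^*)$.

Form a scenario $\omega''=(A'',b'',c^*)$ of $\mathrm{ILP}_\delta$ by taking the equations in $R$ from $\omega$ and the others from $\omega^*$. The rows outside $R$ are exact on $\operatorname{supp}d$, so $A''d=0$. As $y_R=0$, we also have $y^TA''=y^TA^*$ and $y^Tb''=y^Tb^*$.

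Let $x''$ be feasible for $\omega''$ with support $J'$. For small $\varepsilon>0$, the point $x''+\varepsilon d$ is feasible for $\omega''$ and has support $J(\omega)$. Its cost is
$$(c^*)^T(x''+\varepsilon d)=y^TA''(x''+\varepsilon d)=y^Tb''=f(\omega^*).$$
It is therefore optimal for (5), and $J(\omega)\subseteq J_\delta$. $\square$

If every scenario has a unique optimum, then (a) already gives the whole optimal solution set for $\delta=1$. Without uniqueness, (b) can fail for $\delta=1$; see Example 3.

### 4.5 Smoothness

A *selection* assigns an optimal solution to each scenario in its domain. We regard it as a function of the uncertain coefficients. A stable basis provides the smooth selection $x_B=A_B^{-1}b$, with the other entries zero. For stable sets, the converse holds as well.

**Theorem 6.** *The following are equivalent:*

*(a) $\mathrm{ILP}_\delta$ has a stable set for every $\delta<1$;*

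*(b) there is a differentiable selection on the interior scenarios;*

*(c) there is a real-analytic selection on the interior scenarios.*

*Moreover, $\mathrm{ILP}_\delta$ has a stable set for some $\delta>0$ if and only if some selection defined near $\omega^c$ is differentiable at the single point $\omega^c$.*

*Proof.* Assume (a). By Theorem 3, both systems for $J=J(\omega^c)$ are solvable in all interior scenarios. Take a minimal $J'\subseteq J$ such that $(F_{J'})$ is solvable in all of them. By Lemma 2(a) and the interior version of Lemma 1, they are all reduced. Lemma 2(c) yields (c), which clearly implies (b).

Next, let a selection $x(\cdot)$ be defined near an interior scenario $\omega^\circ=(A^\circ,b^\circ,c^\circ)$ and be differentiable at $\omega^\circ$. We claim that $J:=\operatorname{supp}x(\omega^\circ)$ is stable on a neighborhood of $\omega^\circ$.

By continuity, $x_J(\omega)>0$ for $\omega$ near $\omega^\circ$, so every dual optimal solution of $\omega$ solves $(O_J)$. For $j\notin J$, the function $x_j(\cdot)\ge0$ has a minimum at $\omega^\circ$, so its derivative there is zero. Differentiating $Ax=b$ with respect to an uncertain $b_i$, or an uncertain $a_{ij}$ with $j\in J$, gives respectively
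$$A^\circ_J\dot x_J=e_i\qquad\text{or}\qquad A^\circ_J\dot x_J=-x_j(\omega^\circ)e_i.$$
Hence $v^TA^\circ_J=0^T$ forces $v_i=0$ for every equation $i$ of $(F_J)$ that is not exact. So $\omega^\circ$ is reduced for $(F_J)$, and Lemma 2(b) proves the claim.

The claim gives the "if" part of the last assertion. The "only if" part follows from (a)$\Rightarrow$(c) applied to $\mathrm{ILP}_\delta$.

It remains to derive (a) from (b). Call a closed full-dimensional box in the space of uncertain coefficients *good* if the ILP problem it defines has a stable set. If two good boxes share an interior point $\omega$, then $J(\omega)$ is stable for both by Theorem 3. So their union is good whenever it is a box.

Suppose that the box of $\mathrm{ILP}_\delta$ is not good for some $\delta<1$. Cover it by two boxes, keeping the first and the last two thirds of a longest edge. One of the two is not good. Repeating this, we get nested boxes that are not good and that shrink to an interior scenario of ILP. This contradicts the claim. $\square$

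### 4.6 Summary

Algorithm 1 collects the steps of the method.

**Theorem 7.** *Existence of a stable set can be decided by at most $2^{m+1}$ linear programs plus polynomial work, and the problem is co-NP-complete. Whether $\mathrm{ILP}_\delta$ has a stable set for some $\delta>0$ can be decided in polynomial time.*

*Proof.* The bound follows from Theorems 2, 3 and 4. A negative answer is either detected in polynomial time or certified by one sign vector $p$ or $q$, so the problem is in co-NP. For $\boldsymbol c=0$, a stable set exists if and only if every scenario is feasible, which is co-NP-hard to decide.

For the second statement, we may assume that $\omega^c$ has an optimal solution and put $J:=J(\omega^c)$. By Theorem 3, it suffices to decide for each of $(F_J)$ and $(O_J)$ whether it is solvable in all scenarios near the midpoint.

If the midpoint system is unsolvable, the answer is no. If it is reduced, the answer is yes by Lemma 2(b). Otherwise take $v$ from Lemma 2(a). By Lemma 1, the answer is no if $|v|^Tr^\Delta>0$, and it is unchanged by deleting the variables in $K(v)$. We delete them and repeat. Each round removes at least one variable and creates no new coefficients. $\square$

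For bases, the corresponding questions behave differently. The grouping of variables in (b) below follows Pătraşcu and Williams [17]. Hardness results on degenerate vertices, related to (c), go back to [3].

**Theorem 8.**

*(a) Deciding whether a stable basis exists is $\Sigma_2^p$-complete. This holds even if only one column of $\boldsymbol A$ has uncertain entries and $x=0$ is the unique optimal solution of every scenario.*

*(b) Under ETH, it cannot be decided in time $h(m)L^{o(m)}$ for any function $h$, even if two entries of $\boldsymbol b$ are the only uncertain coefficients.*

*(c) Deciding whether $\mathrm{ILP}_\delta$ has a stable basis for some $\delta>0$ is NP-hard, even if $\boldsymbol A$ is an exact network matrix.*

*Proof.* (a) Let $B$ be a set of $m$ indices with complement $N$. By Theorem 1 and the Farkas lemma, $B$ fails to be a stable basis if and only if one of the following holds:

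- some $x\ne0$ satisfies $|A^c_Bx|\le A^\Delta_B|x|$;
- a system of Theorem 2 for $(F_B)$ is unsolvable;
- some $d$ satisfies $d_N\ge0$, $|A^cd|\le A^\Delta|d|$ and $(c^c)^Td-(c^\Delta)^T|d|\le-1$.

Each is verified by a linear program once a sign vector is guessed. So stability of a given basis is in co-NP, and existence is in $\Sigma_2^p$.

For hardness, let $\varphi(z,t)$ be a 3-CNF formula. It is $\Sigma_2^p$-complete to decide whether $\varphi(z,\cdot)$ is unsatisfiable for some $z\in\{0,1\}^k$ [22]. Regard literals as affine functions of 0–1 variables. Replace each clause $\alpha\vee\beta\vee\gamma$ by the triples $(\alpha,\beta,u)$ and $(1-u,\gamma,0)$, where $u$ is a new variable appended to $t$. The clause is true if and only if, for some $u$, neither triple is constant.

The three pairwise absolute differences in a 0–1 triple sum to $0$ if it is constant and to $2$ otherwise. Let there be $T\ge1$ triples, let $t$ have length $\ell$, and collect all $3T$ differences in an affine map $Vz+Wt+w^0$. By convexity in $t$, the formula $\varphi(z,\cdot)$ is unsatisfiable if and only if
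$$\|Vz+Wt+w^0\|_1\le2T-1\qquad\text{for all }t\in[0,1]^\ell.\tag{6}$$

Put $b:=0$. We define $A$ and $c$ through the dual constraints $A^Ty\le c$, in the $m=k+\ell+1+3T$ variables $y=(z,t,\sigma,w)$:
$$0\le z\le e,\qquad t\le\tau,\qquad\sigma\le0,\qquad w+\sigma e\le Vz+Wt+w^0,\qquad a^Tw\le2T-1.$$
The uncertain data are $\tau\in[0,1]^\ell$ and $a\in[-1,1]^{3T}$. All constraints are strict for $z=e/2$, $t=-e$, $w=0$ and very negative $\sigma$. Hence $x=0$ is always the unique optimal solution.

A stable basis cannot contain the last column, which vanishes for $a=0$. The first $2k$ columns span a space of dimension $k$. So a stable basis consists of one bound for each $z_i$ and all the remaining $m-k$ columns.

Every such choice is non-singular and feasible. Its dual solution has $z\in\{0,1\}^k$ determined by the choice, $t=\tau$, $\sigma=0$ and $w=Vz+W\tau+w^0$. Since the maximum of $a^Tw$ over $a$ is $\|w\|_1$, the choice is stable if and only if (6) holds.

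(b) Consider the problem of making exactly one literal true in each clause of a 3-CNF formula with $\nu$ variables and $O(\nu)$ clauses. Under ETH it has no $O(2^{\varepsilon\nu})$ algorithm for some $\varepsilon>0$, by the sparsification lemma [14] and the linear-size reduction of [21].

Split the variables into $k$ groups of size at most $\lceil\nu/k\rceil$. For an assignment $\alpha$ to group $i$, let $g_{i\alpha}$ be the integer whose $l$th digit in base 4 counts the literals of clause $l$ made true by $\alpha$. Let $G$ have digit 1 for every clause. Take $c=0$ and the $m=k+2$ equations
$$\sum_\alpha x_{i\alpha}=1\ \ (i=1,\dots,k),\qquad g^Tx+u=[G,3G+1],\qquad g^Tx-u'=[-1,G]$$
in non-negative variables $x,u,u'$.

Every feasible point has $0\le g^Tx\le3G$. The right-hand sides $3G+1$ and $-1$ thus force $u$ and $u'$ into any stable basis, which leaves exactly one column for each group. Such a basis is non-singular, and it is stable if and only if the chosen numbers $g_{i\alpha}$ sum to $G$. No carries occur, so this means that the assignment is a solution.

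For fixed $k$ we have $L=2^{\nu/k}poly(\nu)$. With $k$ large, an algorithm with time $h(m)L^{o(m)}$ would run in time $O(2^{\varepsilon\nu})$.

(c) Take a digraph with vertices $s\ne t$. Let $A$ be its incidence matrix ($+1$ at tails, $-1$ at heads) with row $t$ deleted, and put $b^c:=e_s$, $b^\Delta:=e$, $c:=0$. The bases are the spanning trees.

As $A_B^{-1}$ has no zero row, $B$ is stable for some $\delta>0$ if and only if $A_B^{-1}e_s>0$. This vector is the signed unit flow along the tree path from $s$ to $t$. It is positive exactly when the tree is a directed Hamiltonian path from $s$ to $t$, and existence of such a path is NP-complete [5]. $\square$

By (a), unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, no polynomial-time procedure finds a stable basis whenever there is one, even if it may call the test of [11] free of charge.

## 5 Examples

**Example 1.** Let
$$\boldsymbol A=\begin{pmatrix}[2,3]&0&0&[1,2]\\ [1,2]&[1,2]&-[1,2]&1\end{pmatrix},\qquad\boldsymbol b=\begin{pmatrix}[6,12]\\ [4,5]\end{pmatrix},\qquad\boldsymbol c=([1,2],0,0,[3,4])^T.$$
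The optimal solutions of the midpoint scenario are $(3.6,\lambda,\lambda+0.6,0)^T$ with $\lambda\ge0$. Its only optimal basis is $\{1,3\}$, which is infeasible for $a_{11}=3$, $a_{21}=1$, $b_1=6$. So there is no stable basis. Algorithm 1 runs as follows.

1. The candidate is $J=\{1,2,3\}$.
2. The system $(F_J)$ is always solvable, since $x_2$ and $x_3$ can balance the second equation.
3. We have $J_0=\{1\}$, $J_1=\{2,3\}$ and $R=\{2\}$. Both systems (3) are unsolvable; indeed, $y=(c_1/a_{11},0)^T$ always solves $(O_J)$.

Thus $J$ is stable, and (4) gives $[\underline f,\overline f]=[2,12]$. $\square$

**Example 2.** Consider the assignment problem of order at least 3, with one redundant equation removed. Let the diagonal costs be $[0,1]$ and all other costs $[2,9]$. The diagonal is the unique optimal assignment in every scenario, so it is a stable set.

A stable basis would contain the diagonal and some cell $(i,j)$ with $i\ne j$. Give the diagonal cost 0, this cell cost 9, and all other cells cost 2. The row potentials $\pi$ of the basis then satisfy $\pi_i-\pi_j=9$. For a third index $k$, optimality requires $\pi_i-\pi_k\le2$ and $\pi_k-\pi_j\le2$, which is impossible. So no basis is stable, although the optimal solution never changes. $\square$

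**Example 3.** In the problem
$$\min\ x_1+x_2+[-1,1]x_3\ \text{ subject to }\ x_1-x_2+x_3=1,\ x\ge0,$$
the basis $\{3\}$ is stable. The point $(1,0,0)^T$ is optimal for $c_3=1$, and $(0,1,2)^T$ is optimal for $c_3=-1$. Their average is never optimal. So the optimal solution set is not convex, and the condition $\delta<1$ in Theorem 5(b) cannot be dropped. $\square$

## 6 Conclusion

Unless the polynomial hierarchy collapses, finding a stable basis is harder than testing a given one. The search is unnecessary for the usual purposes of basis stability. The optimal support of the midpoint scenario is stable whenever any basis or any other set is. It is tested within the same $2^m\,poly(L)$ bound as a single basis, and it gives the same formulae.

Two questions remain open. We do not know whether the problem in Theorem 8(c) is fixed-parameter tractable in $m$ for general matrices. Also, Lemma 1 combines columns of different scenarios and so depends on the independence of the intervals. It would be useful to know which dependencies between coefficients preserve Theorem 3.

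## References

[1] H. Beeck. Linear programming with inexact data. Technical report TUM-ISU-7830, Technical University of Munich, 1978.

[2] J. M. Borwein and H. Wolkowicz. Regularizing the abstract convex program. *J. Math. Anal. Appl.*, 83(2):495–530, 1981.

[3] R. Chandrasekaran, S. N. Kabadi, and K. G. Murty. Some NP-complete problems in linear programming. *Oper. Res. Lett.*, 1(3):101–104, 1982.

[4] M. Fiedler, J. Nedoma, J. Ramík, J. Rohn, and K. Zimmermann. *Linear optimization problems with inexact data.* Springer, New York, 2006.

[5] M. R. Garey and D. S. Johnson. *Computers and intractability.* Freeman, San Francisco, 1979.

[6] A. Ghaffari Hadigheh and T. Terlaky. Sensitivity analysis in linear optimization: Invariant support set intervals. *Eur. J. Oper. Res.*, 169(3):1158–1175, 2006.

[7] H. J. Greenberg. Matrix sensitivity analysis from an interior solution of a linear program. *INFORMS J. Comput.*, 11(3):316–327, 1999.

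[8] M. Hladík. Multiparametric linear programming: Support set and optimal partition invariancy. *Eur. J. Oper. Res.*, 202(1):25–31, 2010.

[9] M. Hladík. Tolerance analysis in linear systems and linear programming. *Optim. Methods Softw.*, 26(3):381–396, 2011.

[10] M. Hladík. Weak and strong solvability of interval linear systems of equations and inequalities. *Linear Algebra Appl.*, 438(11):4156–4165, 2013.

[11] M. Hladík. How to determine basis stability in interval linear programming. *Optim. Lett.*, 8(1):375–389, 2014.

[12] M. Hladík. Robust optimal solutions in interval linear programming with forall-exists quantifiers. arXiv:1403.7427, 2014.

[13] M. Hladík. Linear programming sensitivity measured by the optimal value worst-case analysis. arXiv:2307.06733, 2023.

[14] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63(4):512–530, 2001.

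[15] J. Koníčková. Sufficient condition of basis stability of an interval linear programming problem. *Z. Angew. Math. Mech.*, 81(Suppl. 3):677–678, 2001.

[16] W. Oettli and W. Prager. Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides. *Numer. Math.*, 6:405–409, 1964.

[17] M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. In *Proc. SODA*, pages 1065–1075, 2010.

[18] S. M. Robinson. Stability theory for systems of inequalities. Part I: Linear systems. *SIAM J. Numer. Anal.*, 12(5):754–769, 1975.

[19] J. Rohn. Strong solvability of interval linear programming problems. *Computing*, 26:79–82, 1981.

[20] J. Rohn. Stability of the optimal basis of a linear program under uncertainty. *Oper. Res. Lett.*, 13(1):9–12, 1993.

[21] T. J. Schaefer. The complexity of satisfiability problems. In *Proc. STOC*, pages 216–226, 1978.

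[22] L. J. Stockmeyer. The polynomial-time hierarchy. *Theor. Comput. Sci.*, 3(1):1–22, 1976.

**Algorithm 1** (stable set). The answer "none" means that there is no stable set, and hence no stable basis.

1. {candidate} If $\omega^c$ has no optimal solution, **return** "none". Otherwise put $J:=J(\omega^c)$.
2. {feasibility} If one of the $2^m$ systems of Theorem 2 for $(F_J)$ is unsolvable, **return** "none".
3. {optimality} Compute $J_0$, $J_1$ and $R$. If $c^\Delta_{J_1}\ne0$, or one of the $2^{|J_0|}$ systems (3) is solvable, **return** "none".
4. **Return** the stable set $J$, the polyhedron $X_1(J)$ and the bounds (4).
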